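\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mS}{\boldsymbol{S}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{Sub-Nyquist Sampling and Exact Separation of Mixed Signals with Arbitrary Sparse Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An array of $M$ sensors observes unknown mixtures of $R$ independent Gaussian sources bandlimited to $W/2$. Each source has at most $S$ active Fourier coefficients, and the power spectra are otherwise arbitrary. Efficient schemes based on joint sparsity pay for the union of the spectra, which can cost $R^2S$ samples. We prove that $MR+O(RS\log W)$ nonadaptive samples, plus $R^{O(1)}\log^2W$ for calibration, suffice for exact reconstruction in polynomial time when the mixing matrix has bounded condition number. The main step is a theorem on dictionary learning: a dictionary with linearly independent columns and Gaussian coefficients can be learned in polynomial time under an \emph{arbitrary} joint distribution of supports and variances. The algorithm always finds a nearly sparsest basis. It finds the dictionary exactly if, for any two sources, each is active without the other with inverse polynomial probability. The number of examples it needs depends on neither the dynamic range nor the conditioning. The proof shows that a minimum-volume ellipsoid problem for a logarithmic sparsity measure has no spurious local solutions.
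\end{abstract}

\section{Introduction}

The signals at a large sensor array are often mixtures of a few sources, each occupying a small part of a wide band. If there are $M$ sensors and $R$ sources with $S$ active Fourier coefficients each, the ensemble has about $R(M+S)$ parameters. One would like to sample at this rate without knowing the mixing matrix or the spectra, and to reconstruct efficiently.

Ahmed, Shamshad and Hameed \cite{ash} give an architecture and an algorithm that work at a rate of about $MR\log^2W+RS\log^6W$. Their abstract describes $R$ latent signals that are each $S$-sparse. In their theorem, however, $S$ bounds the size of the \emph{union} of the spectra. Different emitters generally use different frequencies. The union can then have size $RS$, and the rate becomes $R^2S\log^6W$.

To remove the extra factor of $R$, a decoder must use the fact that few sources are active at each frequency. This sparsity is visible only after unmixing, so the decoder faces a dictionary learning problem. Known polynomial-time guarantees for exact dictionary learning assume that the supports, or a portion of them, are drawn from a benign random model \cite{sww,sqw,av}. Spectra do not look like that. They form bands and harmonic series, they overlap or contain one another, and their levels span many orders of magnitude. Awasthi and Vijayaraghavan \cite{av} asked whether dictionaries can be learned efficiently when the supports are arbitrary.

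\textit{\textbf{Our Contributions:}} We answer this question for dictionaries with linearly independent columns and Gaussian coefficients, allowing arbitrary variances as well as arbitrary supports (Theorem~\ref{thm:learn} and Corollary~\ref{cor:dict}). The result needs no incoherence, no independence among the supports and no upper bound on their size. From it we derive a sampling theorem (Theorem~\ref{thm:main}): mixtures of independent Gaussian sources with $K$ active coefficients in total are reconstructed exactly, in polynomial time, from about $MR+K\log W$ samples. Once $K$ exceeds a fixed power of $R$ times $\log W$, this is optimal up to one logarithm for well-conditioned mixing. The results concern noiseless samples, and the polynomial exponents are large.

\textit{\textbf{Organization of the paper:}} Sections~\ref{sec:model}--\ref{sec:obs} describe the signals and the samples. Section~\ref{sec:algo} gives the algorithm and Section~\ref{sec:thm} the results. Earlier work and applications follow, and the proofs are in Sections~\ref{sec:prooflearn} and~\ref{sec:proofmain}. The letters $C$ and $c$ denote positive absolute constants whose values may change.

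\section{Signal Model}\label{sec:model}

We observe $M$ real periodic bandlimited signals on $[0,1)$. Expand them in the orthonormal basis of the $W\ge2$ sines and cosines in the band, and place the coefficients in the rows of $H\in\R^{M\times W}$. With $R\le\min(M,W)$, the model is
\begin{equation}\label{eq:model}
H=A\mS,\qquad \mS[r,\omega]=\sigma[r,\omega]\,g[r,\omega].
\end{equation}
The $g[r,\omega]$ are independent standard Gaussians. The mixing matrix $A=[a_1,\dots,a_R]$ is deterministic and unknown, with singular values in $[1/\kappa,1]$. The power spectra $\sigma^2[r,\omega]$ are deterministic and unknown. At most $K$ of these numbers are nonzero, and the nonzero ones lie in $[2^{-b},1]$. For $S$-sparse sources, $K=RS$. The parameter $b\ge1$ will affect only the running time.

Independent stationary periodic Gaussian sources have this form. A complex mixing matrix with circular Gaussian sources also has this form, with $M$, $R$ and $K$ doubled. We see a single realization of $H$.

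A randomly chosen column of $H$ is an instance of the \emph{column model}
\begin{equation}\label{eq:column}
h=As,\qquad s_r=\sqrt{d_r}\,g_r\quad(1\le r\le R).
\end{equation}
Here $g\sim N(0,I)$ is independent of $d$, and $d$ has an arbitrary distribution on $(\{0\}\cup[2^{-b},1])^R$. In this model we require only that the singular values of $A$ lie in $[2^{-b},1]$. Source $r$ is \emph{active} if $d_r>0$. When it is inactive, $h$ lies in its \emph{silent subspace}
\[
\cA_r=\spn\{a_t:t\ne r\}.
\]

\section{Sampling Architecture}\label{sec:arch}

The sampler is linear and nonadaptive. Its basic operation multiplies a signal by a waveform with independent Gaussian Fourier coefficients and integrates over $[0,1)$. There are three branches.
\begin{enumerate}
\item The \emph{subspace branch} applies the same $R$ waveforms to every sensor.
\item The \emph{calibration branch} forms $R$ random combinations of the sensors, keeps a small random set of Fourier coefficients, and applies $\Delta$ waveforms to each result.
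\item The \emph{main branch} takes $\Omega+1$ samples. For each one it applies an independent waveform to every sensor and adds the results.
\end{enumerate}
The first two branches apply the two-sided sketch of \cite{ash} to a thinned spectrum. They expose a few complete columns of $H$, from which the decoder learns how to use the main branch.

\section{Observations in Matrix Form}\label{sec:obs}

Let $\Xi\in\R^{W\times R}$, $\Xi_1\in\R^{R\times M}$, $\Xi_2\in\R^{W\times\Delta}$ and $\Gamma_0,\dots,\Gamma_\Omega\in\R^{M\times W}$ be independent standard Gaussian matrices. Let $\Pi$ be an independent diagonal matrix whose diagonal entries are independent Bernoulli variables with mean $\theta$. The samples are
\begin{equation}\label{eq:samples}
H\Xi,\qquad \Xi_1H\Pi\,\Xi_2,\qquad y_l=\langle \Gamma_l,H\rangle\quad(0\le l\le\Omega).
\end{equation}
Their number is $MR+R\Delta+\Omega+1$. The values of $\theta$, $\Delta$ and $\Omega$ are fixed in \eqref{eq:rates}.

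\section{Signal Reconstruction Algorithm}\label{sec:algo}

\subsection{Learning the silent subspaces}\label{sec:learn}

The input is an accuracy $\eta\in(0,1/2]$ and independent draws from \eqref{eq:column}, which we call \emph{examples}. For a sufficiently large absolute integer $C_0$, set
\begin{equation}\label{eq:params}
\begin{gathered}
k=\lceil1200R^2/\eta\rceil,\qquad P=C_0Rk,\qquad n=P^{54},\\
\lambda=8P,\qquad \epsilon=P^{-8},\qquad \delta=\epsilon^3,\qquad B=2b+20\log P.
\end{gathered}
\end{equation}

\emph{Step 1: discard very rare sources.} Start with $\cV=\R^M$. Draw $k$ fresh examples and replace $\cV$ by the span of those that lie in $\cV$. Repeat until a round leaves $\cV$ unchanged. Put $\cJ_0=\cV$, and stop if $\cV=\{0\}$. Otherwise draw $2(n+k)$ more examples and keep the first $n+k$ that lie in $\cV$, declaring failure if there are too few. The remaining steps use orthonormal coordinates on $\cV$.

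\emph{Step 2: compute detectors.} A \emph{detector} is a positive definite matrix $X$. The aim is that, for each source, some detector has $h^TXh>1$ essentially when that source is active. Using the first $n$ examples, define
\begin{equation}\label{eq:phi}
\widehat\Phi(X)=\frac1n\sum_{j=1}^n\log(1+h_j^TXh_j)-\epsilon\log\det X,
\end{equation}
and put
\[
\psi(x)=\log\bigl(1+e^{\lambda(x-B)}\bigr),\qquad \bar X=e^{-\psi(\widehat\Phi(X))}X .
\]
Maintain detectors $X_i$ with weights $\alpha_i\ge0$ that sum to one, starting from the single detector $I$. The current state defines
\begin{equation}\label{eq:design}
G=\sum_i\alpha_i\bar X_i,\qquad \tau_i=\alpha_i\tr(G^{-1}\bar X_i),\qquad
\Psi(X)=-\log\tr(G^{-1}\bar X).
\end{equation}
The matrix $G$ is held fixed when $\Psi$ is differentiated. For symmetric $Y$ write $\|Y\|_X=\|X^{-1/2}YX^{-1/2}\|_{\F}$. Call $X_i$ \emph{heavy} if $\tau_i\ge\delta/P^3$. Call $X$ \emph{stationary} if the derivatives of $\Psi$ at $X$ satisfy
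\begin{equation}\label{eq:stat}
|D\Psi[Y]|\le\delta\quad\text{and}\quad D^2\Psi[Y,Y]\ge-\delta\qquad\text{whenever }\|Y\|_X=1.
\end{equation}
Checking this takes a norm computation and a symmetric eigenvalue computation.

While some heavy $X_i$ is not stationary, do the following, with small absolute constants $c_1,c_2>0$.
\begin{enumerate}
\item[(a)] Choose $Y$ violating \eqref{eq:stat}, with its sign chosen so that $D\Psi[Y]\le0$. Create the detector $X'=X_i+c_1\delta\lambda^{-3}Y$.
\item[(b)] Move the fraction $\vartheta=c_2\delta^3\lambda^{-7}$ of the weight of $X_i$ to $X'$.
\item[(c)] Use Carath\'eodory's reduction to retain at most $R^2+1$ detectors without changing $G$.
\end{enumerate}

\emph{Step 3: take spans.} For each heavy $X_i$, let $\cJ_i$ be the span of those of the last $k$ examples that satisfy $h^TX_ih\le1$. Output these subspaces together with $\cJ_0$.

Step 2 increases $\log\det G$, as in the computation of a minimum-volume enclosing ellipsoid. The normalization $X\mapsto\bar X$ roughly imposes the budget $\widehat\Phi(X)\le B$. A detector can be very large within this budget if it nearly vanishes on many examples. The determinant term in \eqref{eq:phi} keeps it from overfitting a few of them.

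\subsection{Reconstructing the ensemble}\label{sec:recon}

Let $\cU$ be the column space of $H\Xi$. Recover the rows of $\Xi_1H\Pi$ by $\ell_1$ minimization, and invert $\Xi_1$ on $\cU$ to obtain $H\Pi$. Run the learning algorithm on several disjoint random batches of the nonzero columns of $H\Pi$, and pool the outputs into one list $(\cJ_i)$. Use further columns to compute upper estimates $\bar\pi_i$ of the fraction of nonzero columns of $H$ that lie outside $\cJ_i$. Then solve, over symmetric operators on $\cU$,
\begin{equation}\label{eq:sdp}
\text{minimize }\sum_i\bar\pi_i\tr Q_i\quad\text{subject to}\quad
Q_i\succeq0,\quad Q_i\cJ_i=\{0\},\quad I\preceq\sum_iQ_i\preceq\kappa^2I .
\end{equation}
Finally solve, over matrices $Z$ with columns $z_\omega\in\cU$,
\begin{equation}\label{eq:decode}
\text{minimize }\ \cN(Z)=\sum_{i,\omega}(\tr Q_i)^{1/2}\|Q_i^{1/2}z_\omega\|_2
\quad\text{subject to}\quad\langle \Gamma_l,Z\rangle=y_l\ \ (1\le l\le\Omega).
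\end{equation}
Compute a second candidate by solving \eqref{eq:decode} with the single operator $Q_1=I$; this candidate is available even if calibration fails. Return a candidate that also matches the unused sample $y_0$.

\section{Sampling Theorem}\label{sec:thm}

Running times refer to real arithmetic. We count elementary functions as unit-cost operations, and symmetric eigenvalue problems and the convex programs above as polynomial-time operations.

\begin{thm}\label{thm:main}
Fix $\beta\ge1$. The parameters of the sampler \eqref{eq:samples} can be chosen, as functions of $W,R,K,\kappa,\beta$ only, so that it takes at most
\begin{equation}\label{eq:total}
MR+C_\beta\,\kappa^4\bigl(K+R^{C}\log W\bigr)\log W
\end{equation}
samples and has the following property. For every $A$ and $\sigma$ as in \eqref{eq:model}, the algorithm of Section~\ref{sec:algo} returns $H$ exactly with probability $1-O(W^{-\beta})$ over the sampler and the Gaussian coefficients. Its running time is polynomial in $M$, $W$, $\kappa$ and $b$.
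\end{thm}

Theorem~\ref{thm:main} rests on the following result.

\begin{thm}\label{thm:learn}
For every instance of the column model \eqref{eq:column} and every $\eta\in(0,1/2]$, the algorithm of Section~\ref{sec:learn} uses $O((R/\eta)^C)$ examples. With probability at least $0.9$, it stops within $O((MRb/\eta)^C)$ operations and outputs at most $R^2+2$ subspaces, among which there is, for every source $r$, a subspace $\cJ_{i(r)}$ with
\begin{equation}\label{eq:guarantee}
\cJ_{i(r)}\subseteq\cA_r\qquad\text{and}\qquad \Pr\bigl[d_r=0,\ h\notin\cJ_{i(r)}\bigr]\le\eta .
\end{equation}
The probability in \eqref{eq:guarantee} is over a new example.
\end{thm}

\begin{cor}\label{cor:dict}
Within the same bounds on examples and time, each of the following can be done with probability at least $0.85$.
\begin{enumerate}
\item[(i)] If $R\ge2$ and $\Pr[d_r=0,\ d_t>0]>\eta$ for all $r\ne t$, compute the columns of $A$ exactly, up to order and scaling.
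\item[(ii)] If $M=R$, with no condition on $d$, compute an invertible $T$ such that
\[
\E\|Th\|_0\le\min_{T'\ \mathrm{invertible}}\E\|T'h\|_0+3R\eta .
\]
\end{enumerate}
\end{cor}

\subsection{Discussion on Theorem \ref{thm:main}}

For bounded $\kappa$ and $K\ge R^C\log W$, the rate \eqref{eq:total} is $MR+O(K\log W)$. If $\kappa>1$ and $R\le K\le RW$, every linear sampler with this guarantee needs at least $\max(K,MR)$ samples. To see this, first fix $A$ and a pattern with $K$ nonzero variances. Then $H$ has a density on a $K$-dimensional space. Next give each source one coefficient of its own and draw $A$ from a density. Then $H$ has a density on an $MR$-dimensional space. In both cases, fewer linear samples than the dimension recover $H$ with probability zero.

For $S$-sparse sources with largely different spectra, Theorem~\ref{thm:main} replaces the term $R^2S\log^6W$ obtained from \cite{ash} by $RS\log W$. It does not contain the theorem of \cite{ash}, which allows deterministic coefficients and noise and uses simpler hardware. The exponent $C$ given by our proof is several hundred, so the improvement is asymptotic.

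\subsection{Discussion on Theorem \ref{thm:learn}}

The inclusion in \eqref{eq:guarantee} is exact, although it is obtained from finitely many examples. The number of examples does not depend on $b$, and the time is polynomial in $b$. Exponentially large dynamic ranges and condition numbers are therefore allowed.

The condition in Corollary~\ref{cor:dict}(i) is a quantitative form of what sparsity needs in order to determine the dictionary. If $\Pr[d_r=0,\ d_t>0]=0$, then $s_r+s_t$ almost surely has the same support as $s_r$, and the sparsest basis is not unique.

\section{Related Work}

Sub-Nyquist sampling theorems are known for one sparse signal \cite{tropp} and for correlated ensembles \cite{ar}. Efficient recovery of matrices that are both sparse and of low rank is proved in \cite{br,ash}, using designed measurements and a common support. Factors with different supports are studied in \cite{fmn,maly}. Maly \cite{maly} gives recovery guarantees for global minimizers of a nonconvex functional and proves local convergence, and leaves initialization open. Blind compressed sensing was introduced in \cite{ge}. The plan of learning a dictionary from one part of the measurements and decoding with another appears in \cite{agh}, for random sparse models.

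For complete dictionaries, Spielman, Wang and Wright \cite{sww} prove exact recovery with independent Bernoulli supports of density $O(R^{-1/2})$. Sun, Qu and Wright \cite{sqw} reach constant density in the Bernoulli--Gaussian model. Barak, Kelner and Steurer \cite{bks} obtain approximate recovery under moment conditions that limit how often sources occur together. The algorithm of \cite{av} tolerates many arbitrary supports if some examples have random supports. Bhaskara and Tai \cite{bt} treat worst-case data approximately, with sparsity and dictionary size growing as the error decreases. These last three works allow overcomplete dictionaries, which we do not. To our knowledge, no earlier polynomial-time algorithm gives exact recovery under the support condition of Corollary~\ref{cor:dict}(i) alone.

Gaussian sources with varying and possibly dependent variances are a classical model in source separation \cite{pc,hh}. Several ingredients of our algorithm also have precedents. The objective \eqref{eq:phi} resembles Tyler's scatter estimator \cite{tyler}. Moving weight between points to increase a determinant is standard in optimal design and in the computation of minimum-volume ellipsoids \cite{todd}. Splitting a point to exploit negative curvature is used for neural networks in \cite{lww}. The coordinate symmetries of a body built from the data are used for heavy-tailed independent component analysis in \cite{agnr}. The new step here is Lemma~\ref{lem:landscape}, which shows that the local optimality conditions of all detectors, once added, force every source to be detected.

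\section{Applications}

Consider narrowband emitters received by an uncalibrated array. Their spectra may be adjacent or overlapping bands, and a weak emitter may lie inside the band of a strong one. Theorem~\ref{thm:main} covers all these cases. Differences in emitter power are absorbed by $\sigma$, so $\kappa$ may be taken as the condition number of $A$ after the most favorable scaling of its columns.

If the analog mixer can be reprogrammed after calibration, conditioning plays no role. For $M=R$, setting the mixer to the matrix $T$ of Corollary~\ref{cor:dict}(ii) gives outputs whose total spectral occupancy is nearly minimal. Each output can then be acquired by a single-channel compressive sampler.

The columns in \eqref{eq:column} need not be frequencies. They may be time--frequency coefficients of audio sources, or any data with a sparse representation in an unknown basis. Since $d$ is arbitrary, the nonzero coefficients may follow any Gaussian scale mixture whose variances lie in the stated range.

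\section{Conclusion}

For independent Gaussian sources, the rate of efficient blind sampling is governed by the sum of their spectral occupancies, up to a logarithm, the conditioning and a calibration cost. The reason is that complete dictionary learning with Gaussian coefficients is tractable for every support distribution. We have not treated noise in the calibration branch or more sources than sensors, and we have not tried to make the exponents practical.

\section{Proof of Theorem \ref{thm:learn}}\label{sec:prooflearn}

We take $C_0$ large enough that $P$ exceeds every absolute constant below.

\subsection{Elementary facts and Step 1}

\begin{lem}\label{lem:basic}
In the column model the following hold.
\begin{enumerate}
\item[(a)] Fix a subspace $\cJ$ and condition on $d$. If $a_t\in\cJ$ for all active $t$, then $h\in\cJ$. Otherwise $h\notin\cJ$ almost surely.
\item[(b)] Fix a measurable set $\mathcal E$, and let $\cJ$ be the span of those of $k$ independent examples that lie in $\mathcal E$. The expected value of $\Pr[h\in\mathcal E\setminus\cJ]$ is at most $R/k$.
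\item[(c)] Let $X\succ0$ be an $R\times R$ matrix and let $w\sim N(0,X)$ be independent of $d$. Given $d$, the variables $s^TXs$ and $\sum_td_tw_t^2$ have the same distribution.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
For (a), $h$ has a density on the span of the active $a_t$. For (b), among $k+1$ examples at most $R$ lie in $\mathcal E$ and outside the span of the other examples in $\mathcal E$. The claim follows by exchangeability. For (c), put $\Sigma=\operatorname{diag}(d)$. The two variables are standard Gaussian quadratic forms with matrices $\Sigma^{1/2}X\Sigma^{1/2}$ and $X^{1/2}\Sigma X^{1/2}$, which have the same eigenvalues.
\end{IEEEproof}

Step 1 has at most $R+2\le3R$ rounds. By Lemma~\ref{lem:basic}(b), the expected probability mass lost over all rounds is at most $3R^2/k$. Hence, with probability at least $0.99$, the final subspace satisfies
\begin{equation}\label{eq:trim}
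\Pr[h\notin\cV]\le\eta/4 .
\end{equation}
In the last round $\cV$ is spanned by fresh examples. By Lemma~\ref{lem:basic}(a), it is therefore almost surely spanned by the columns of $A$ that it contains. So $\cJ_0=\cV$ satisfies \eqref{eq:guarantee} for every $r$ with $a_r\notin\cV$.

Suppose that at the start of a round some $a_t\in\cV$ has $\Pr[h\in\cV,\ d_t>0]<1/P$. That round is the last one with probability at most $k/P$, since spanning $\cV$ requires an example in $\cV$ with $s_t\neq0$. As $3Rk/P\le0.01$, the final $\cV$ contains no such $a_t$ with probability at least $0.99$. Under \eqref{eq:trim}, enough of the next $2(n+k)$ examples lie in $\cV$ with probability at least $0.99$.

Conditioning on $h\in\cV$ is conditioning on an event determined by $d$. It gives another instance of \eqref{eq:column}, with the same $b$. Until Section~\ref{sec:finish} we work in this instance and write $R$ for $\dim\cV$, keeping the parameters \eqref{eq:params}. Thus $A$ is square, $R\le P$, and
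\begin{equation}\label{eq:density}
\Pr[d_t>0]\ge1/P\qquad\text{for every }t.
\end{equation}

For a class of sets of VC dimension $\nu$, the expected maximum difference between empirical and true probabilities is at most $C\sqrt{\nu/n}$ \cite[Section 8.3]{vershynin}. The sets $\{h:h^TQh>x\}$ have VC dimension at most $R^2+1$. With probability at least $0.98$, the examples of Step 2 therefore satisfy
\begin{equation}\label{eq:good}
\sup_{Q,x}\Bigl|\tfrac1n\#\{j:h_j^TQh_j>x\}-\Pr[h^TQh>x]\Bigr|\le\frac{\delta}{2\lambda},
\qquad \frac1n\sum_j\|s_j\|_2^2\le100R,
\end{equation}
where $h_j=As_j$ and both bounds use Markov's inequality. We assume \eqref{eq:good} from now on. The analysis of Step 2 is then deterministic.

\subsection{Step 2 terminates}

\begin{lem}\label{lem:time}
Step 2 stops after at most $bP^{C}$ iterations.
\end{lem}
\begin{IEEEproof}
We first bound $\log\det G$. Let $\|X\|\ge1$ and let $u$ be a unit top eigenvector of $X$. Some coordinate $t$ of $A^Tu$ has square at least $2^{-2b}/R$. When $t$ is active, the conditional variance of $u^Th$ is at least $2^{-3b}/R$. By \eqref{eq:density} and \eqref{eq:good}, at least a fraction $1/(4P)$ of the examples have $(u^Th_j)^2>2^{-3b-2}/R$. Since $\epsilon R\le1/(8P)$,
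\[
\widehat\Phi(X)\ge\frac1{4P}\log\frac{\|X\|}{2^{3b+2}R}-\frac1{8P}\log\|X\| .
\]
Using $\psi(x)\ge\lambda(x-B)$ and $\lambda=8P$, we obtain
\[
\log\|\bar X\|\le\lambda B+2\log(2^{3b+2}R).
\]
This also holds when $\|X\|<1$. So $\log\det G\le bP^C$ at all times. Initially $\widehat\Phi(I)\le\log(1+100R)\le B$, which gives $G\succeq I/2$.

Next we show that each iteration makes progress. Let $\|Y\|_X=1$. Up to additive constants, each of $\log(1+h_j^T(X+xY)h_j)$ and $\log\tr(G^{-1}(X+xY))$ has the form $\log(1+ax)$ with $|a|\le1$. The function $\log\det(X+xY)$ is a sum of $R$ such terms. Since
\[
\Psi(X)=\psi(\widehat\Phi(X))-\log\tr(G^{-1}X),
\]
the $m$th derivative of $x\mapsto\Psi(X+xY)$ is at most $C\lambda^m$ in absolute value for $1\le m\le3$ and $|x|\le1/2$. For small $c_1$, Taylor's theorem shows that either violation of \eqref{eq:stat} gives
\[
\xi\le\Psi(X_i)-\Psi(X')\le1,\qquad\text{where }\xi=c_1^2\delta^3\lambda^{-6}/4 .
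\]
Put $E=\alpha_iG^{-1/2}(\bar X'-\bar X_i)G^{-1/2}$. It is a difference of positive semidefinite matrices with traces $\tau_ie^{\Psi(X_i)-\Psi(X')}$ and $\tau_i$. Hence $\tr E\ge\xi\tau_i$ and $\|E\|_{\F}\le4\tau_i$. Also $\tau_i\le R\le\lambda$, because $\sum_i\tau_i=R$. For small $c_2$, the increase in $\log\det G$ is
\[
\log\det(I+\vartheta E)\ge\vartheta\tr E-\vartheta^2\|E\|_{\F}^2\ge\vartheta\xi\tau_i/2\ge P^{-C},
\]
where the last inequality uses that $X_i$ is heavy.
\end{IEEEproof}

\subsection{Consequences of stationarity}

Fix the final $G$ and a heavy detector $X$, which is stationary. Define
\[
\Phi(X)=\E\log(1+h^TXh)-\epsilon\log\det X,\qquad
\Lambda[Y]=\frac{\tr(G^{-1}Y)}{\tr(G^{-1}X)},\qquad \mu=\psi'(\widehat\Phi(X)).
\]

\begin{lem}\label{lem:pop}
We have $1/2\le\mu\le\lambda$, and the derivatives of $\Phi$ at $X$ satisfy
\begin{align}
|\mu D\Phi[Y]-\Lambda[Y]|&\le2\delta\|Y\|_X&&\text{for all symmetric }Y,\label{eq:first}\\
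\mu D^2\Phi[Y,Y]&\ge-3\delta\|Y\|_X^2&&\text{if }\Lambda[Y]=0.\label{eq:second}
\end{align}
Moreover,
\begin{equation}\label{eq:inverse}
X^{-1}\preceq\frac2\epsilon\,\E\frac{hh^T}{1+h^TXh}
\qquad\text{and}\qquad \tr(A^TXA)\ge ce^B/P .
\end{equation}
\end{lem}
\begin{IEEEproof}
We have $0<\psi'<\lambda$ and $0\le\psi''\le\lambda^2/4$, and
\[
D\Psi[Y]=\mu D\widehat\Phi[Y]-\Lambda[Y],\qquad
D^2\Psi[Y,Y]=\mu D^2\widehat\Phi[Y,Y]+\psi''\,(D\widehat\Phi[Y])^2+\Lambda[Y]^2 .
\]
Take $Y=X$. Since $\Lambda[X]=1$, $D\widehat\Phi[X]\le1$ and $\|X\|_X=\sqrt R$, we get $\mu\ge1-\delta\sqrt R\ge1/2$.

Now let $\|Y\|_X=1$. If $\Lambda[Y]=0$, then $|D\widehat\Phi[Y]|\le2\delta$, and so
$\mu D^2\widehat\Phi[Y,Y]\ge-\delta-\lambda^2\delta^2\ge-2\delta$.
The examples enter $D\widehat\Phi$ and $D^2\widehat\Phi$ only through the averages of $f$ and $f^2$, where
\[
f(h)=\frac{h^TYh}{1+h^TXh}\in[-1,1].
\]
The superlevel sets of $f$ are among the sets in \eqref{eq:good}. Integration by parts shows that both averages are within $\delta/\lambda$ of their expectations. This proves \eqref{eq:first} and \eqref{eq:second}.

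Apply \eqref{eq:first} to $Y=uu^T$, for which $\Lambda[Y]\ge0$ and $\|Y\|_X=u^TX^{-1}u$. This gives
\[
\E\frac{(u^Th)^2}{1+h^TXh}\ge(\epsilon-4\delta)\,u^TX^{-1}u ,
\]
and the first part of \eqref{eq:inverse} follows. As $\E hh^T\preceq I$, it implies $-\epsilon\log\det X\le\epsilon R\log(2/\epsilon)\le1$. On the other hand, $1/2\le\mu\le\lambda e^{\lambda(\widehat\Phi(X)-B)}$ gives $\widehat\Phi(X)\ge B-1$. By Jensen's inequality and \eqref{eq:good},
\[
B-2\le\frac1n\sum_j\log(1+h_j^TXh_j)\le\log\bigl(1+100R\tr(A^TXA)\bigr),
\]
which proves the second part.
\end{IEEEproof}

We now pass to source coordinates. Replace $h$ by $s$, and replace $X$, $Y$, $G$ by $A^TXA$, $A^TYA$, $A^TGA$. This leaves $h^TXh$, $\|Y\|_X$, $\Lambda$ and the $\tau_i$ unchanged, and changes $\Phi$ by a constant. So \eqref{eq:first}, \eqref{eq:second} and the first part of \eqref{eq:inverse} still hold. The second part becomes $\tr X\ge ce^B/P$.

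Fix a source $r$ and put $\Theta=e_re_r^T$. For a positive definite matrix $X$ define
\[
\chi(X)=X_{rr}(X^{-1})_{rr}=\|X^{-1/2}\Theta X^{1/2}\|_{\F}^2\ \ge1 .
\]
The next lemma shows that rescaling source $r$ is a perturbation of polynomial size in the norm $\|\cdot\|_X$. This is why the dynamic range does not affect the number of examples.

\begin{lem}\label{lem:cond}
Every heavy detector satisfies $\chi(X)\le64/\epsilon^2$.
\end{lem}
\begin{IEEEproof}
Let $U=X_{rr}s_r^2/(1+s^TXs)$. By \eqref{eq:inverse}, $\chi(X)\le(2/\epsilon)\E U$. The Cauchy--Schwarz inequality gives both
\[
s_r^2\le(X^{-1})_{rr}\,s^TXs\qquad\text{and}\qquad(e_r^TXs)^2\le X_{rr}\,s^TXs .
\]
The first shows $U\le\chi(X)$. Condition on $d$ and on $g_t$ for $t\ne r$. If $d_r=0$ then $U=0$. Otherwise the second inequality shows $U\le g_r^2/(g_r+a)^2$ for a constant $a$.

For $0<u\le1/2$, the event $|g_r+a|\le u|g_r|$ confines $g_r$ to an interval of length at most $8u|a|/3$, on which $|g_r|\ge2|a|/3$. The standard Gaussian density $\phi$ satisfies $x\phi(x)\le1/4$, so this event has probability at most $u$. Hence $\Pr[U>x]\le2x^{-1/2}$ for all $x>0$. Integrating up to $\chi(X)$ gives $\E U\le4\sqrt{\chi(X)}$, and the lemma follows.
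\end{IEEEproof}

\subsection{Every source has a detector}

For a heavy detector $X$, let $w\sim N(0,X)$ be independent of $d$, and define
\begin{equation}\label{eq:zeta}
v=\sum_td_tw_t^2,\qquad v_r=d_rw_r^2,\qquad
p=\Lambda\bigl[\tfrac12(\Theta X+X\Theta)\bigr],\qquad \zeta=\frac{p+v_r}{1+v}.
\end{equation}
If $\zeta$ is close to the constant $p>0$, then source $r$ supplies a fixed share of the detector's response whenever that response is large.

\begin{lem}\label{lem:landscape}
Some heavy detector has $p\ge1/(4P)$ and $\E(\zeta-p)^2\le C\epsilon P^3$.
\end{lem}
\begin{IEEEproof}
We derive one inequality for each heavy detector and then add them.

\emph{One detector.} For $x$ near zero let $T_x=I+(\sqrt{1+x}-1)\Theta$ and $Z(x)=T_xXT_x$. Dots denote derivatives at $x=0$. Then
\begin{equation}\label{eq:Z}
\dot Z=\tfrac12(\Theta X+X\Theta),\qquad \ddot Z=\tfrac12(\Theta X\Theta-\dot Z).
\end{equation}
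By Lemma~\ref{lem:cond}, $\|\dot Z\|_X\le8/\epsilon$ and $\|\ddot Z\|_X\le64/\epsilon^2$. Since $T_xw\sim N(0,Z(x))$, Lemma~\ref{lem:basic}(c) shows that $s^TZ(x)s$ has the distribution of $v+xv_r$. Also $\det Z(x)=(1+x)\det X$. Therefore
\[
D\Phi[\dot Z]=\E\frac{v_r}{1+v}-\epsilon,\qquad D\Phi[X]=\E\frac{v}{1+v}-\epsilon R ,
\]
so that $-\epsilon\le D\Phi[\dot Z]\le D\Phi[X]+\epsilon R$. Apply \eqref{eq:first} to $\dot Z$ and to $X$, and recall that $\Lambda[\dot Z]=p$ and $\Lambda[X]=1$. This gives $|p|\le2$.

Consider the curve $X(x)=Z(x)/(1+px)$. Its derivatives are
\[
\dot X=\dot Z-pX,\qquad \ddot X=\ddot Z-2p\dot Z+2p^2X .
\]
Thus $\Lambda[\dot X]=0$ and $\Lambda[\ddot X]=\Lambda[\ddot Z]$, while $\|\dot X\|_X^2$ and $\|\ddot X\|_X$ are at most $C/\epsilon^2$. Put $\varphi(x)=\Phi(X(x))$. Since $\delta=\epsilon^3$, \eqref{eq:first} and \eqref{eq:second} give
\begin{equation}\label{eq:curve}
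|\varphi'(0)|\le C\epsilon,\qquad
\mu\varphi''(0)=\mu D^2\Phi[\dot X,\dot X]+\mu D\Phi[\ddot X]\ge\Lambda[\ddot Z]-C\epsilon .
\end{equation}

We can also compute $\varphi$ directly. From $1+px+v+xv_r=(1+v)(1+x\zeta)$ we get
\[
\varphi(x)=\varphi(0)+\E\log(1+x\zeta)-(1-\epsilon R)\log(1+px)-\epsilon\log(1+x).
\]
The variable $\zeta$ is bounded, so we may differentiate under the expectation:
\begin{align*}
\varphi'(0)&=\E\zeta-p+\epsilon(Rp-1),\\
\varphi''(0)&=-\E(\zeta-p)^2-2p(\E\zeta-p)+\epsilon(1-Rp^2).
\end{align*}
The first line and \eqref{eq:curve} give $|\E\zeta-p|\le C\epsilon R$. The second line, \eqref{eq:curve} and $1/2\le\mu\le\lambda$ then give
\begin{equation}\label{eq:one}
\tfrac12\E(\zeta-p)^2+\Lambda[\ddot Z]\le C\epsilon P^2 .
\end{equation}

\emph{Adding over the detectors.} The term $\Lambda[\ddot Z]$ can be negative for a single detector. We show that its weighted sum is essentially nonnegative. Attach the index $i$ to the quantities belonging to $X_i$, and let all sums run over the heavy detectors.

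Let $G'$ be their contribution to $G$. There are at most $P^3$ detectors, so $\tr(G^{-1}(G-G'))\le\delta$, and hence
\begin{equation}\label{eq:light}
0\preceq G-G'\preceq\delta G .
\end{equation}
The inequality $\chi(X)\le\chi_0$ is equivalent to $X\succeq X_{rr}\Theta/\chi_0$, which is preserved by positive combinations. By Lemma~\ref{lem:cond} and \eqref{eq:light}, $\chi(G)\le128/\epsilon^2$. From \eqref{eq:light} we also get
\begin{equation}\label{eq:almostone}
|e_r^TG'G^{-1}e_r-1|\le\delta\,\|G^{1/2}e_r\|_2\|G^{-1/2}e_r\|_2=\delta\sqrt{\chi(G)} .
\end{equation}

By \eqref{eq:design}, $G'=\sum_i\tau_iX_i/\tr(G^{-1}X_i)$. The expressions in \eqref{eq:Z} are linear in $X$. Consequently
\begin{equation}\label{eq:sump}
\sum_i\tau_ip_i=e_r^TG'G^{-1}e_r\ge3/4
\end{equation}
and
\begin{align}
\sum_i\tau_i\Lambda_i[\ddot Z_i]
&=\tfrac12\bigl(G'_{rr}(G^{-1})_{rr}-e_r^TG'G^{-1}e_r\bigr)\notag\\
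&\ge\tfrac12\bigl((1-\delta)\chi(G)-1-\delta\sqrt{\chi(G)}\bigr)\ \ge\ -\delta .\label{eq:sumz}
\end{align}
The last step uses only $\chi(G)\ge1$.

Multiply \eqref{eq:one} by $\tau_i$ and add. By \eqref{eq:sumz} and $\sum_i\tau_i\le R\le P$,
\[
\sum_i\tau_i\,\E(\zeta_i-p_i)^2\le C\epsilon P^3 .
\]
The detectors with $p_i<1/(4P)$ contribute at most $1/4$ to \eqref{eq:sump}. Since $p_i\le2$, the remaining ones have total weight $\sum\tau_i\ge1/4$. One of them satisfies the claim.
\end{IEEEproof}

\begin{lem}\label{lem:detect}
The detector of Lemma~\ref{lem:landscape} satisfies
\[
\Pr[d_r=0,\ s^TXs>1]\le P^{-2}\qquad\text{and}\qquad\Pr[d_r>0,\ s^TXs\le1]\le P^{-7}.
\]
\end{lem}
\begin{IEEEproof}
By Lemma~\ref{lem:basic}(c) we may replace $s^TXs$ by $v$. Markov's inequality gives
\begin{equation}\label{eq:cheb}
\Pr[\zeta<p/2]\le C\epsilon P^5\le P^{-2}.
\end{equation}
If $d_r=0$ and $v>1$, then $\zeta=p/(1+v)<p/2$. This proves the first bound.

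Since $\tr X\ge ce^B/P$, some $t$ has $X_{tt}\ge ce^B/P^2$. By \eqref{eq:density}, with probability at least $1/(2P)$ we have $d_t>0$ and $w_t^2\ge X_{tt}/4$. On this event $v\ge v_0$, where $v_0=c2^{-b}e^B/P^2\ge2$. By \eqref{eq:cheb}, both $v\ge v_0$ and $\zeta\ge p/2$ hold with probability at least $1/(4P)$. In that case \eqref{eq:zeta} gives
\[
v_r\ge p(v-1)/2\ge v_0/(16P).
\]
Using $d_r\le1$ and the value of $B$, we conclude that
\[
X_{rr}\ge\E v_r\ge\frac{v_0}{64P^2}\ge c\,2^{b}P^{16}.
\]
If $d_r>0$ and $v\le1$, then $w_r^2\le2^b$. This has probability at most $(2^b/X_{rr})^{1/2}\le P^{-7}$.
\end{IEEEproof}

\subsection{Completion of the proof}\label{sec:finish}

For each source with $a_r\in\cV$, let $i(r)$ index the detector of Lemma~\ref{lem:detect}. It is independent of the $k$ examples used in Step 3. With probability at least $1-RkP^{-7}\ge0.99$, for every such $r$, none of these examples has both $d_r>0$ and $h^TX_{i(r)}h\le1$. Then $\cJ_{i(r)}\subseteq\cA_r$.

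By Lemma~\ref{lem:basic}(b), Markov's inequality and a union bound, with probability at least $0.99$ we also have, for all these $r$,
\[
\Pr\bigl[h^TX_{i(r)}h\le1,\ h\notin\cJ_{i(r)}\ \big|\ h\in\cV\bigr]\le\eta/4 .
\]
Combining this with \eqref{eq:trim} and Lemma~\ref{lem:detect} gives, in the original model,
\[
\Pr[d_r=0,\ h\notin\cJ_{i(r)}]\le\eta/4+P^{-2}+\eta/4\le\eta .
\]
The failure probabilities sum to less than $0.1$. The algorithm uses at most $3Rk+2(n+k)$ examples, and Lemma~\ref{lem:time} bounds its running time. This proves Theorem~\ref{thm:learn}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor:dict}}

Assume the conclusion of Theorem~\ref{thm:learn}.

(i) If $a_t\notin\cJ_{i(r)}$ for some $t\ne r$, then Lemma~\ref{lem:basic}(a) and the hypothesis contradict \eqref{eq:guarantee}. So $\cJ_{i(r)}=\cA_r$. Draw $\lceil100R^2/\eta\rceil$ fresh examples. Keep the listed subspaces of dimension $R-1$ that are spanned by the fresh examples they contain. By Lemma~\ref{lem:basic}(a), each kept subspace is almost surely some $\cA_r$.

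Conversely, every proper subspace of $\cA_r$ omits some $a_t$ with $t\neq r$. A new example therefore lies in $\cA_r$ and outside that subspace with probability greater than $\eta$. The expected number of examples needed to span $\cA_r$ is at most $R/\eta$, so all the $\cA_r$ are kept with probability at least $0.99$. Finally, $\bigcap_{r\ne t}\cA_r$ is the line through $a_t$.

(ii) For invertible $T'$, some permutation selects only nonzero entries of $T'A$. Each coordinate of $T'h$ is almost surely nonzero when its matched source is active. So the minimum in (ii) equals $\sum_r\Pr[d_r>0]$, and it is attained by $A^{-1}$.

Estimate every $\pi_i=\Pr[h\notin\cJ_i]$ to within $\eta$; by Hoeffding's inequality, $C\eta^{-2}\log(2R)$ fresh examples do this with probability $0.99$. Choose a basis of each $\cJ_i^\perp$, and give its vectors the estimate of $\pi_i$ as their cost. Row $r$ of $A^{-1}$ lies in $\cJ_{i(r)}^\perp$. By multilinearity of the determinant, one can choose, for each $r$, a vector from the basis of $\cJ_{i(r)}^\perp$ so that the chosen vectors are independent. Their total cost is at most $\sum_r(\Pr[d_r>0]+2\eta)$. The greedy algorithm finds a basis of minimum cost among the listed vectors. Take it as the rows of $T$. Then $\E\|Th\|_0$ exceeds its cost by at most $R\eta$. \hfill$\blacksquare$

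\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

We use two standard facts about Gaussian matrices \cite[Chapter 9]{fr}.
\begin{itemize}
\item If $\Delta\ge Cm\log W$, then with probability at least $1-2e^{-c\Delta}$, $\ell_1$ minimization recovers every $m$-sparse vector in $\R^W$ from the same $\Delta$ Gaussian measurements.
\item Let a fixed set of unit vectors have Gaussian width $\gamma=\E\sup_z\langle g,z\rangle$. If $\Omega\ge C(\gamma^2+1)$, the kernel of $\Omega$ Gaussian measurements avoids the set with probability at least $1-2e^{-c\Omega}$. This is Gordon's escape theorem.
\end{itemize}

Increase $b$ if necessary so that $2^b\ge\kappa$. Let $\eta=1/(3R)$, and let $n_*=3Rk+2(n+k)=O(R^C)$ be the corresponding bound on the number of examples in Theorem~\ref{thm:learn}. Set
\begin{equation}\label{eq:rates}
\begin{gathered}
L=\lceil\beta\log W\rceil,\qquad K'=\max(K,\ 100RLn_*^2),\qquad \theta=4RLn_*/K',\\
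\Delta=\lceil CRLn_*\log W\rceil,\qquad \Omega=\lceil C_\beta\kappa^4K'\log W\rceil .
\end{gathered}
\end{equation}
The number of samples then satisfies \eqref{eq:total}. Below, ``with high probability'' means with probability $1-O(W^{-\beta})$.

Call a column \emph{occupied} if some source is active in it, and let $N\le K$ be the number of occupied columns. Almost surely these are exactly the nonzero columns of $H$, the space $\cU$ is the column space of $H$, and $\Xi_1$ is injective on $\cU$. Write $h_\omega$ for the columns of $H$. We first show that, with high probability, one of the two families $(Q_i)$ used by the decoder satisfies
\begin{equation}\label{eq:budget}
I\preceq\sum_iQ_i\preceq\kappa^2I,\qquad
\sum_{(i,\omega)\in\mathcal T}\tr Q_i\le2\kappa^2K',\qquad
\text{where }\mathcal T=\{(i,\omega):Q_ih_\omega\ne0\}.
\end{equation}
If $N<K'/R$, the single operator $Q_1=I$ does so. Assume therefore that $N\ge K'/R\ge100Ln_*^2$.

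\subsection{Calibration}

The number of occupied columns kept by $\Pi$ is binomial, with mean between $4Ln_*$ and $4RLn_*$. With high probability it lies between $2Ln_*$ and $8RLn_*$. Then $\ell_1$ minimization recovers $\Xi_1H\Pi$, and hence $H\Pi$, with high probability. Select $2Ln_*$ of its nonzero columns in random order. Their indices form a uniform sample without replacement from the occupied columns, independent of the Gaussian coefficients.

Consider the column model with $d_r=\sigma^2[r,\omega]$, where $\omega$ is a uniformly chosen occupied column. Run the learning algorithm on each of $L$ successive batches of $n_*$ selected columns, stopping any run that exceeds the time bound of Theorem~\ref{thm:learn}.

Given the earlier batches, the next batch is within total variation distance $Ln_*^2/N\le0.01$ of $n_*$ independent examples. Indeed, the two can be coupled until an index is repeated, and unused columns have fresh Gaussian coefficients. Each run therefore succeeds with conditional probability at least $0.89$. With high probability the pooled list, which has at most $L(R^2+2)$ members, contains a subspace satisfying \eqref{eq:guarantee} for every $r$.

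Let $\pi_i=\Pr[h\notin\cJ_i]$. By Lemma~\ref{lem:basic}(a), $N\pi_i$ is the number of columns having an active source $t$ with $a_t\notin\cJ_i$. All other columns of $H$ lie in $\cJ_i$, so
\begin{equation}\label{eq:count}
\#\{\omega:h_\omega\notin\cJ_i\}\le N\pi_i .
\end{equation}
Define $\bar\pi_i$ as $\eta$ plus the fraction of the remaining $Ln_*$ selected columns that lie outside $\cJ_i$. Almost surely, such a column lies outside $\cJ_i$ exactly when it is one of the $N\pi_i$ columns just described. Removing the first $Ln_*$ columns changes their proportion by at most $Ln_*/N\le\eta/2$. Hoeffding's inequality for sampling without replacement gives, with high probability,
\[
\pi_i\le\bar\pi_i\le\pi_i+2\eta\qquad\text{for all }i.
\]

Let $u_r$ be the orthogonal projection onto $\cU$ of row $r$ of the pseudoinverse $A^\dagger$. Since $\cU$ lies in the range of $A$, we have $I\preceq\sum_ru_ru_r^T\preceq\kappa^2I$ on $\cU$, and in particular $\|u_r\|_2\le\kappa$. Since $\cJ_{i(r)}\subseteq\cA_r\cap\cU$, the vector $u_r$ is orthogonal to $\cJ_{i(r)}$. Thus
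\[
Q_i=\sum_{r:\,i(r)=i}u_ru_r^T
\]
is feasible for \eqref{eq:sdp}. Its objective value is at most
\[
\kappa^2\sum_r\bigl(\Pr[d_r>0]+3\eta\bigr)\le\kappa^2(K/N+1)\le2\kappa^2K/N .
\]
By \eqref{eq:count} and $\pi_i\le\bar\pi_i$, an optimal solution of \eqref{eq:sdp} satisfies \eqref{eq:budget}.

\subsection{Decoding}

Condition on $H$, on the first two branches and on the decoder's random choices, and take a family satisfying \eqref{eq:budget}. Omit any $Q_i$ that is zero. The matrices $\Gamma_l$ are still independent Gaussians.

Let $E$ have columns $e_\omega\in\cU$, and suppose that $\cN(H+E)\le\cN(H)$. By the triangle inequality, the terms of $\cN(E)$ outside $\mathcal T$ sum to no more than the terms inside $\mathcal T$. The Cauchy--Schwarz inequality and \eqref{eq:budget} give
\begin{equation}\label{eq:cone}
\cN(E)\le2\Bigl(\sum_{(i,\omega)\in\mathcal T}\tr Q_i\Bigr)^{1/2}\Bigl(\sum_{i,\omega}e_\omega^TQ_ie_\omega\Bigr)^{1/2}\le3\kappa^2\sqrt{K'}\,\|E\|_{\F}.
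\end{equation}

Put $Q=\sum_iQ_i$, and let $g_\omega$ be independent standard Gaussian vectors in $\cU$. Then
\[
\sum_\omega\langle g_\omega,e_\omega\rangle
=\sum_{i,\omega}\langle Q_i^{1/2}Q^{-1}g_\omega,\,Q_i^{1/2}e_\omega\rangle
\le\cN(E)\,\max_{i,\omega}\frac{\|Q_i^{1/2}Q^{-1}g_\omega\|_2}{(\tr Q_i)^{1/2}} .
\]
Because $Q\succeq I$, each ratio has mean at most one and is a $1$-Lipschitz function of $g_\omega$. By Gaussian concentration, the maximum has expectation at most $C_\beta\sqrt{\log W}$. The unit-norm matrices satisfying \eqref{eq:cone} therefore have Gaussian width at most $C_\beta\kappa^2\sqrt{K'\log W}$.

By Gordon's theorem, with high probability no nonzero $E$ satisfying \eqref{eq:cone} is orthogonal to all of $\Gamma_1,\dots,\Gamma_\Omega$. Then $H$ is the unique solution of \eqref{eq:decode} for this family, so one of the two candidates equals $H$. Both candidates are independent of $\Gamma_0$, so an incorrect candidate almost surely fails to match $y_0$. The algorithm therefore returns $H$. \hfill$\blacksquare$

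\end{document}
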